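\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Cs}{C_{\mathrm{s}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Secure Two-Receiver Broadcast Channel With Noisy One-Sided Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under individual secrecy, a receiver that knows another receiver's message can use it as a one-time pad, even against a stronger eavesdropper. We ask how much of this gain remains when the receiver's copy has passed through a noisy memoryless channel whose output the transmitter does not see. On every two-receiver discrete memoryless broadcast channel, we show that the rate of the informed receiver is at most $\Cs/(1-\eta)$, where $\Cs$ is its wiretap secrecy capacity and $\eta<1$ is the strong data processing constant of the side information. Any fixed amount of noise therefore reduces its rate to zero against a less noisy eavesdropper. We determine the capacity region, for an arbitrary eavesdropper, when both receivers are deterministic and the informed one is a degraded version of the other. For erasure side information, we find the largest rate of the informed receiver on every physically degraded channel. Finally, we show that a second partially known message can prevent the collapse. We give the exact region for any number of partially erased messages, when these are delivered over separate secure links and the informed receiver also has a public link.
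\end{abstract}

\section{Introduction}

\subsection{Background}

A transmitter that serves several receivers over a shared medium must often keep their messages from an eavesdropper. For a single receiver, this is possible exactly when the eavesdropper is not less noisy than the receiver \cite{Wyner,CK}. With several receivers, individual secrecy asks that each message be hidden separately, so that one message may protect another \cite{CH,CKS1}.

Receiver side information makes this protection much more effective. Chen, Koyluoglu and Sezgin \cite{CKS2} and Mansour, Schaefer and Boche \cite{MSB} showed that two receivers who know each other's messages obtain positive rates even when the eavesdropper is stronger than both. Tan, Ong and Asadi \cite{TOA} studied the one-sided case, in which only receiver~1 knows the other message $M_2$. They found the capacity region of the physically degraded deterministic channels and observed that a one-time pad lets receiver~1 overcome a stronger eavesdropper. For example, suppose that the input is a pair of bits, that receiver~2 sees both, and that receiver~1 and the eavesdropper see only the first. Sending $(M_1\oplus M_2,M_2)$ achieves the rate pair $(1,1)$.

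These works take the side information to be exact. A copy obtained by overhearing or caching, however, may have errors or gaps that the transmitter cannot locate. Without secrecy, this situation was studied by Kao, Maddah-Ali and Avestimehr \cite{KMA} as blind index coding. With secrecy there is a new obstacle. In the example, one could add $M_2$ to an error-correcting codeword for $M_1$, but the syndrome of the result is then the syndrome of $M_2$, and the eavesdropper learns it. This leads us to ask whether the gain of one-sided side information survives noise, and at what rates.

The use of correlated observations as a key is well understood in other settings. G\'acs and K\"orner \cite{GK} showed that, without communication, only the common part of two sources yields common randomness at a positive rate. The tradeoff with communication was found in \cite{AC,CN} and related to strong data processing in \cite{LCV}. It was combined with a wiretap channel in \cite{KDW,PER}, where the source itself need not stay secret. The closest work in this line is the zero-leakage biometric system of Ignatenko and Willems \cite{IW}, which hides a source with the help of a private key and a noiseless public message. In our problem the source is itself a message. It must be delivered to a second receiver over the same broadcast channel, and no key is given.

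\subsection{Contributions}

We derive an inner and an outer bound for every two-receiver discrete memoryless broadcast channel with noisy one-sided side information. The outer bound shows that such side information can multiply the secrecy capacity of receiver~1 by at most $1/(1-\eta)$, and this factor cannot be improved. In the example above, the rate of receiver~1 falls from one to zero under any fixed noise level. Under strong secrecy, a single missing bit at a random position has the same effect.

The two bounds give the capacity region when receiver~2 is deterministic and receiver~1 sees a function of its output. The eavesdropper and the noisy side information channel are arbitrary. This class contains all the channels of \cite[Theorem~2]{TOA}. The bounds also give the largest rate of receiver~1 on every physically degraded channel with erasure side information.

We then show that the collapse comes from knowing only one message. For a receiver with partially erased copies of several messages and a public link, we obtain the exact region as a single inequality, assuming that the other messages travel over separate secure links. To our knowledge, individual secrecy with noisy message side information has not been studied before.

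\subsection{Paper Organization}

Section~II defines the model. Section~III describes the coding scheme and states the general bounds. Section~IV contains the capacity results, and Section~V concludes. The proofs of the general bounds and of the converses are in the appendices.

\section{System Model}

All alphabets are finite and logarithms are to base two. We write $X^j=(X_1,\dots,X_j)$, $[a:b]=\{a,\dots,b\}$ and $a^+=\max\{a,0\}$. The binary entropy function is $h$.

The channel $p(y_1,y_2,z|x)$ is memoryless. Receiver~$i$ observes $Y_i^n$ and the eavesdropper observes $Z^n$. The messages $M_1$ and $M_2$ are independent uniform strings of $k_1=\lfloor nR_1\rfloor$ and $k=k_2=\lfloor nR_2\rfloor$ bits, and we write $M_2=S^k$. Receiver~1 also holds the output $T^k$ of a fixed memoryless channel $p(t|s)$ with input $S^k$. Given $S^k$, this output is independent of $(M_1,X^n,Y_1^n,Y_2^n,Z^n)$.

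The single letter $S$ always denotes a uniform bit. We assume that the side information is \emph{noisy}, meaning that $H(S|T)>0$. We speak of \emph{erasure side information} when $p(t|s)$ is an erasure channel with erasure probability $e\in(0,1]$.

\textit{Definition 1:} A code of length $n$ consists of
\begin{itemize}
\item a stochastic encoder $f(x^n|m_1,m_2)$; and
\item two decoders $\hat M_1=g_1(Y_1^n,T^k)$ and $\hat M_2=g_2(Y_2^n)$.
\end{itemize}

Let $P_{\mathrm e,i}=P\{\hat M_i\ne M_i\}$ and $L_i=I(M_i;Z^n)$. As in \cite{TOA}, a rate pair is \emph{achievable} if some sequence of codes has $P_{\mathrm e,i}\to0$ and $L_i/n\to0$ for $i=1,2$. The capacity region $\mathcal C$ is the closure of the set of achievable pairs. \emph{Strong secrecy} means that $L_i\to0$. A region is \emph{attained with strong secrecy} if it lies in the closure of the pairs achievable in this stronger sense.

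Two constants will be used. The first is
\begin{equation*}
\Cs=\max_{p(v,x)}\,[I(V;Y_1)-I(V;Z)],
\end{equation*}
the secrecy capacity of the wiretap channel to receiver~1 \cite{CK}. Every smaller rate is achievable on that wiretap channel with strong secrecy \cite{Csiszar}. We have $\Cs=0$ exactly when the eavesdropper is less noisy than receiver~1. The second is the strong data processing constant
\begin{equation*}
\eta=\sup\frac{I(U;T)}{I(U;S)}\quad\text{over } U\to S\to T\text{ with }I(U;S)>0.
\end{equation*}
For erasure side information, $I(U;T)=(1-e)I(U;S)$, so $\eta=1-e$. For a binary symmetric channel with crossover probability $q$, $\eta=(1-2q)^2$ \cite{AG}. Every noisy $p(t|s)$ is a degraded version of the erasure channel with $e=\sum_t\min_sp(t|s)>0$, so $\eta<1$.

Given $R_2$ and a test channel $p(u|s)$, we abbreviate
\begin{equation*}
\rho=R_2\,I(U;S|T),\qquad \kappa=R_2\,I(U;T).
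\end{equation*}
These quantities satisfy
\begin{equation}\label{eq:rk}
\rho+\kappa=R_2I(U;S)\le R_2,\qquad (1-\eta)\kappa\le\eta\rho .
\end{equation}

\section{Coding Scheme and Outer Bound for Noisy Side Information}

The scheme first relabels $M_2$ by a bijection as $(M_{2a},M_{2b},M_{2c})$. The segment $M_{2a}$ has rate about $\rho+\kappa$, and receiver~1 can use $T^k$ to confine it to a list of rate about $\rho$. The relabeling is a form of the quantization used for common randomness in \cite{AC}, with cells of equal size so that the segments are exactly uniform.

The segments are then placed in a two-layer superposition code. The cloud center $V_1^n$ carries $M_1$, $M_{2a}$, $M_{2b}$ and a random index. The satellite $V_2^n$ carries $M_{2c}$ and another random index. Receiver~2 decodes both layers. Receiver~1 searches only among the cloud centers that agree with its list, as in Tuncel's joint source-channel decoder \cite{Tuncel}. Each message is hidden by the random indices \cite{Wyner} together with the other message \cite{CH}. Thus $M_{2a}$ supplies randomness at rate $\rho+\kappa$ for hiding $M_1$, while it costs receiver~1 only the rate $\rho$.

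\begin{theorem}\label{th:inner}
Fix $p(u|s)$ and $p(v_1,v_2)p(x|v_2)$. A pair $(R_1,R_2)\in\mathbb R_+^2$ is achievable with strong secrecy if
\begin{align*}
R_1+\rho&<I(V_1;Y_1),\\
\max\{\rho,R_1-\kappa\}&<I(V_1;Y_1)-I(V_1;Z),\\
\max\{R_1,R_2\}&<\Gamma-I(V_2;Z),\\
R_1+R_2&<\Gamma,
\end{align*}
where $\Gamma=\min\{I(V_2;Y_2),\;I(V_1;Y_1)+I(V_2;Y_2|V_1)+\kappa\}$.
\end{theorem}
\begin{IEEEproof}[Proof of Theorem~\ref{th:inner}]
See Appendix~\ref{app:inner}.
\end{IEEEproof}

The outer bound has the same form.

\begin{theorem}\label{th:outer}
If $(R_1,R_2)\in\mathcal C$, then there are $p(x)$ and $p(u|s)$, with $|\mathcal U|\le3$, such that
\begin{align}
R_1+\rho&\le I(X;Y_1),\label{eq:o1}\\
\max\{\rho,R_1-\kappa\}&\le\min\{\Cs,\,I(X;Y_1|Z)\},\label{eq:o2}\\
\max\{R_1,R_2\}&\le I(X;Y_1,Y_2|Z),\label{eq:o3}\\
R_1+R_2&\le I(X;Y_1,Y_2).\label{eq:o4}
\end{align}
In particular,
\begin{equation}\label{eq:amp}
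R_1\le\frac{\Cs}{1-\eta}.
\end{equation}
\end{theorem}
\begin{IEEEproof}[Proof of Theorem~\ref{th:outer}]
See Appendix~\ref{app:outer}.
\end{IEEEproof}

\begin{remark}
By \eqref{eq:amp}, receiver~1 can obtain a positive rate with noisy side information if and only if it can do so with none. The proof of \eqref{eq:amp} does not use the decoder of receiver~2, so the bound also holds when receiver~2 knows $M_1$. For exact complementary side information and two receivers degraded with respect to the eavesdropper, the capacity region is the segment $R_1=R_2\le\max_{p(x)}\min_iI(X;Y_i)$ \cite{CKS2}. Noise in just one of the two copies shrinks this segment to the origin.
\end{remark}

Under strong secrecy, far less noise is enough. In the next theorem only, the memoryless side information is replaced by the following: receiver~1 knows all of $S^k$ except one bit. The position of that bit is uniform on $[1:k]$, independent of everything else, and known only to receiver~1.

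\begin{theorem}\label{th:onebit}
Suppose that $\Cs=0$ and that one bit of $M_2$ is missing as described. Every code with message lengths $k_1$ and $k\ge1$ and with $P_{\mathrm e,1}=\epsilon$ satisfies
\begin{equation}\label{eq:onebit}
(1-\epsilon)k_1\le 1+L_1+k\,[L_2+\epsilon+h(\epsilon)].
\end{equation}
Hence $R_1=0$ under strong secrecy.
\end{theorem}
\begin{IEEEproof}[Proof of Theorem~\ref{th:onebit}]
See Appendix~\ref{app:onebit}.
\end{IEEEproof}

\begin{remark}
In the example of Section~I, take $k=n$ and $k_1=n-1$. On the tapped link, send $M_1\oplus S^{n-1}$ followed by the parity of $S^n$. Then $\epsilon=0$, $L_1=0$ and $L_2=1$, so \eqref{eq:onebit} is tight to within two bits.
\end{remark}

\section{Capacity Results in Some Special Cases}

\subsection{A Deterministic Informed Receiver}

If $Y_2$ is a function of $Y_1$, receiver~1 can run the decoder of receiver~2, and the capacity region does not depend on the side information. This covers the channels of \cite[Theorem~3]{TOA}. The next theorem treats the opposite order.

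\begin{theorem}\label{th:det}
Suppose that
\begin{enumerate}
\item $Y_1$ is a deterministic function of $X$ and also of $Y_2$; and
\item $Y_2$ is a deterministic function of $X$, or $X\to Y_2\to Z$.
\end{enumerate}
For every noisy side information channel, the capacity region is
\begin{equation*}
\mathcal R_1\triangleq\left\{(R_1,R_2)\in\mathbb R_+^2\;\left|\;
\begin{aligned}
&R_1+R_2I(U;S|T)\le H(Y_1),\\
&R_2I(U;S|T)\le H(Y_1|Z),\\
&R_1-R_2I(U;T)\le H(Y_1|Z),\\
&\max\{R_1,R_2\}\le I(X;Y_2|Z),\\
&R_1+R_2\le I(X;Y_2)\\
&\text{for some }p(x)\text{ and }p(u|s),\ |\mathcal U|\le3
\end{aligned}\right.\right\},
\end{equation*}
and it is attained with strong secrecy.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:det}]
The converse is in Appendix~\ref{app:conv}. For achievability, fix $p(x)$, $p(u|s)$ and a pair satisfying the five inequalities. Set $V_1=Y_1$. Set $V_2=Y_2$ if $Y_2$ is deterministic, and $V_2=X$ otherwise. In both cases,
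\begin{equation*}
I(V_2;Y_2)=I(X;Y_2),\qquad I(V_2;Y_2)-I(V_2;Z)=I(X;Y_2|Z).
\end{equation*}
Since $V_1$ is a function of $V_2$ and of $Y_2$, we have $I(V_1;Y_1)+I(V_2;Y_2|V_1)=I(V_2;Y_2)$. Hence $\Gamma=I(X;Y_2)$, and the conditions of Theorem~\ref{th:inner} are the strict versions of the five inequalities.
\begin{enumerate}
\item Suppose that $H(Y_1|Z)>0$. All five right-hand sides are at least $H(Y_1|Z)$, and the left-hand sides are homogeneous in the rates. Therefore $\lambda(R_1,R_2)$ satisfies the strict inequalities for every $\lambda\in(0,1)$.
\item Suppose that $H(Y_1|Z)=0$. Then $\rho=0$, so $\kappa=0$ by \eqref{eq:rk}, and thus $R_1=0$. A wiretap code for receiver~2 attains every $R_2\le I(V_2;Y_2)-I(V_2;Z)$ with strong secrecy \cite{Csiszar}.
\end{enumerate}
\end{IEEEproof}

\begin{remark}
For erasure side information, $\rho=e\sigma$ and $\kappa=(1-e)\sigma$, where $\sigma=R_2I(U;S)$ ranges over $[0,R_2]$. Eliminating $\sigma$ replaces the first three inequalities of $\mathcal R_1$ by
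\begin{equation*}
R_1\le\min\Big\{\frac{H(Y_1|Z)}{e},\;H(Y_1)-eI(Y_1;Z),\;H(Y_1|Z)+(1-e)R_2\Big\}.
\end{equation*}
As $e\to0$, the last two terms tend to the bounds $H(Y_1)$ and $H(Y_1|Z)+R_2$ of \cite[Theorem~2]{TOA}. The first term has no counterpart there. It becomes inactive if $H(Y_1|Z)>0$. Under the order $X\to Y_2\to Z\to Y_1$, it forces $R_1=0$ for every $e>0$.
\end{remark}

\begin{remark}
The factor in \eqref{eq:amp} is the best possible for each noisy $p(t|s)$. Let $X=(X_a,X_b,X_c)$ consist of $a$, $b$ and $c$ bits, with $Y_2=X$, $Y_1=(X_a,X_b)$ and $Z=X_a$. Then $\Cs=b$. For any $U$ with $I(U;S)>0$, the pair
\begin{equation*}
R_1=\frac{b\,I(U;S)}{I(U;S|T)},\qquad R_2=\frac{b}{I(U;S|T)}
\end{equation*}
lies in $\mathcal C$ once $a$ and $c$ are large. The supremum of this $R_1$ over $U$ is $b/(1-\eta)$.
\end{remark}

\subsection{Physically Degraded Noisy Channels}

Theorem~\ref{th:outer} settles the largest rate of receiver~1 for five of the six orders of physical degradedness. If $Z$ precedes $Y_1$, this rate is zero by \eqref{eq:amp}. If $Y_1$ comes first, it is $\Cs$ by \eqref{eq:o3} and wiretap coding. For the remaining order and erasure side information, we find the largest $R_1$ and also the least $R_2$ that supports each $R_1$.

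\begin{theorem}\label{th:deg}
Suppose that $X\to Y_2\to Y_1\to Z$ and that receiver~1 has erasure side information. The region
\begin{equation*}
\mathcal R_2\triangleq\left\{(R_1,R_2)\in\mathbb R_+^2\;\left|\;
\begin{aligned}
&R_1+eR_2\le I(X;Y_1),\\
&\max\{eR_2,\,R_1-(1-e)R_2\}\le I(X;Y_1|Z),\\
&\max\{R_1,R_2\}\le I(X;Y_2|Z),\\
&R_1+R_2\le I(X;Y_2)\\
&\text{for some }p(x)
\end{aligned}\right.\right\}
\end{equation*}
is attained with strong secrecy. Conversely, if $(R_1,R_2)\in\mathcal C$, then $(R_1,R_2')\in\mathcal R_2$ for some $R_2'\le R_2$. The largest $R_1$ in $\mathcal C$ is
\begin{equation}\label{eq:max}
\max_{p(x)}\min\Big\{\frac{I(X;Y_1|Z)}{e},\;I(X;Y_1)-eI(X;Z),\;I(X;Y_2|Z),\;\frac{I(X;Y_1|Z)+(1-e)I(X;Y_2)}{2-e}\Big\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:deg}]
The converse is in Appendix~\ref{app:conv}. Fix $p(x)$ and let $\Delta=I(X;Y_1|Z)$. Degradedness gives $I(X;Y_i|Z)=I(X;Y_i)-I(X;Z)$ for $i=1,2$.
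\begin{enumerate}
\item If $\Delta=0$, the inequalities allow only the pair $(0,0)$.
\item If $\Delta>0$, set $U=S$ and $V_1=V_2=X$. Then $\rho=eR_2$, $\kappa=(1-e)R_2$ and $\Gamma=\min\{I(X;Y_2),I(X;Y_1)+\kappa\}$. Since $R_2-\kappa=\rho$, the second term of $\Gamma$ only repeats the first two conditions of Theorem~\ref{th:inner}. That theorem therefore gives the strict versions of the inequalities of $\mathcal R_2$. All right-hand sides are at least $\Delta$, so scaling by $\lambda\in(0,1)$ completes the achievability proof.
\end{enumerate}
To obtain \eqref{eq:max}, note that $(\Delta,0)\in\mathcal R_2$ and that all four terms of the minimum are at least $\Delta$. If $e=1$, both the minimum and the largest admissible $R_1$ equal $\Delta$. If $e<1$, a rate $R_1>\Delta$ needs $R_2\ge(R_1-\Delta)/(1-e)$, and every other inequality favors the least such $R_2$. Substituting this value gives the four terms. The constraint $R_2\le I(X;Y_2|Z)$ is then redundant, because $R_1\le\Delta/e$ implies $R_2\le R_1$.
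\end{IEEEproof}

\subsection{Several Partially Known Messages}

We now let receiver~1 hold erased copies of $M_2,\dots,M_K$. The messages $M_1,\dots,M_K$ are independent and uniform, and $M_i$ has $k_i=\lfloor nR_i\rfloor$ bits. For $i\ge2$, each bit of $M_i$ is erased with probability $e_i\in(0,1]$, independently of everything else. These messages reach their own receivers over links that neither receiver~1 nor the eavesdropper observes.

The encoder knows all the messages but not the erasures. It produces an input $X^n$ for an arbitrary channel $p(y_1,z|x)$ and a public string $Q$ of any length, which both receiver~1 and the eavesdropper see. A rate tuple is achievable if $P_{\mathrm e,1}\to0$ and $L_i=I(M_i;Z^n,Q)$ is $o(n)$ for all $i\in[1:K]$.

\begin{theorem}\label{th:many}
Let $\mathcal A$ be a random subset of $[2:K]$ that contains each $i$ independently with probability $1-e_i$. In the model of this subsection, the capacity region is the set of $(R_1,\dots,R_K)\in\mathbb R_+^K$ with
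\begin{equation}\label{eq:many}
\E\Big[\max_{i\in\mathcal A\cup\{1\}}R_i\Big]\le\Cs+\sum_{i=2}^K(1-e_i)R_i .
\end{equation}
It is attained with strong secrecy and with a public rate of at most $\Cs+\sum_{i\ge2}R_i$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:many}]
The converse is in Appendix~\ref{app:many}. The scheme adds a codeword to a noisy pad, as in \cite{JW}. Part of the pad consists of XORs of uncoded bits of different messages, as in the hybrid codes of \cite{KMA}.

The case $R_1=0$ is trivial. Since $P\{\mathcal A=\emptyset\}>0$, the left side of \eqref{eq:many} is strictly increasing in $R_1$. By closure, we may assume that \eqref{eq:many} holds strictly with $\Cs$ replaced by a rate $R_0$, where $R_0<\Cs$ or $R_0=\Cs=0$. The transmitter sends a fresh uniform key $M_0$ of $k_0=\lfloor nR_0\rfloor$ bits with a strongly secure wiretap code.

Assume that $M_2$ is the longest of $M_2,\dots,M_K$. Let $M_{i,j}$ be bit $j$ of $M_i$, and let $\mathcal I_j=\{i\ge2:k_i\ge j\}$. Form a pad vector $B$ from
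\begin{enumerate}
\item the bits of $M_0$;
\item the bits $M_{i,j}$ with $j\le k_1$ and $i\in\mathcal I_j$; and
\item the bits $M_{i,j}\oplus M_{2,j}$ with $j>k_1$ and $i\in\mathcal I_j\setminus\{2\}$.
\end{enumerate}
The public string is $Q=GM_1\oplus B$, where $G$ is a binary matrix that we first draw uniformly at random.

Let $\mathcal A_j\subseteq\mathcal I_j$ index the messages whose bit $j$ is not erased. After decoding $M_0$, receiver~1 knows $\Lambda B$ for a matrix $\Lambda$, determined by the erasures, with
\begin{equation*}
\ell=k_0+\sum_{j\le k_1}|\mathcal A_j|+\sum_{j>k_1}(|\mathcal A_j|-1)^+
\end{equation*}
linearly independent rows. The sets $\mathcal A_j$ are independent, and $\mathcal A_j$ has the law of $\mathcal A\cap\mathcal I_j$. Taking a maximum over the empty set to be zero, we get
\begin{equation*}
\E[\ell]-k_1=k_0+\sum_{i\ge2}(1-e_i)k_i-\E\Big[\big(\max_{i\in\mathcal A}k_i-k_1\big)^+\Big]-k_1 .
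\end{equation*}
The two subtracted terms add up to $\E[\max_{i\in\mathcal A\cup\{1\}}k_i]$, so $\E[\ell]-k_1\ge2\delta n$ for some $\delta>0$ and all large $n$. By Chebyshev's inequality, $\ell\ge k_1+\delta n$ with probability tending to one. In that case the uniformly distributed matrix $\Lambda G$ is injective except with probability at most $2^{-\delta n}$. Receiver~1 then recovers $M_1$ from $\Lambda Q\oplus\Lambda B=\Lambda GM_1$.

For $i\ge2$, let $G_i$ consist of the $\min\{k_1,k_i\}$ rows of $G$ that correspond to the bits of $M_i$ in item~2. It has full row rank with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$, independently for different $i$. Conditioning on these $K-1$ events multiplies the average error probability by at most $4^{K-1}$. We can thus fix matrices $G$ with vanishing error probability for which every $G_i$ has full row rank.

The pad is uniform, so $Q$ is independent of $M_1$. Given $M_i$ with $i\ge2$, the vector $G_iM_1$ is uniform, and the coordinates of $B$ outside the rows of $G_i$ are uniform and independent of $M_1$. Hence $Q$ is also independent of $M_i$. Since $(M_i,Q)\to M_0\to Z^n$, we conclude that $L_i=I(M_i;Z^n|Q)\le I(M_0;Z^n)\to0$ for all $i\in[1:K]$.
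\end{IEEEproof}

\begin{remark}
Let $\Cs=0$, and let each known message have rate one and erasure probability $e$. With one known message, \eqref{eq:many} gives $R_1=0$. With two, the largest rate is
\begin{equation*}
R_1=\begin{cases}2(1-e),& 0<e\le1/2,\\ (1-e)^2/e^2,& 1/2\le e\le1.\end{cases}
\end{equation*}
For $e\le1/2$, every unerased bit yields a secure bit of $M_1$. The reason is that parity checks involving both messages can be revealed without revealing anything about either one.
\end{remark}

\section{Conclusion}

We studied individual secrecy when one receiver has a noisy copy of the other receiver's message. Such a copy can multiply the receiver's own secrecy capacity by at most $1/(1-\eta)$, so it gives no rate against a less noisy eavesdropper. Superposition coding with list decoding attains the capacity region for the channels of Theorem~\ref{th:det}. With erasure side information, we also found the largest rate of the informed receiver on every physically degraded channel. In the model with a public link, a second partially known message restores a positive rate. We have not determined the whole region for noisy degraded channels or for deterministic receivers that are not ordered. The extension of Theorem~\ref{th:many} beyond erasures also remains open.

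\appendices

\section{}\label{app:inner}
This appendix proves Theorem~\ref{th:inner}. We begin with the relabeling of $M_2$.

\begin{lemma}\label{lem:relabel}
Fix $p(u|s)$ and $\delta>0$. For each $k$ there are an integer $k_a\le\min\{k,k[I(U;S)+\delta]\}$, a bijection of $\{0,1\}^k$, and lists $\mathcal L(t^k)\subseteq\{0,1\}^{k_a}$ with
\begin{equation}\label{eq:list}
|\mathcal L(t^k)|\le2^{k_a-k[I(U;T)-\delta]},
\end{equation}
such that the first $k_a$ bits $M_{2a}$ of the image of $S^k$ satisfy $P\{M_{2a}\notin\mathcal L(T^k)\}\to0$ as $k\to\infty$.
\end{lemma}

\begin{IEEEproof}
Let $(U^k,S^k,T^k)$ be i.i.d.\ with law $p(s)p(u|s)p(t|s)$, and define
\begin{equation*}
\mathcal B=\Big\{(u^k,t^k):\log\frac{p(t^k|u^k)}{p(t^k)}\ge k[I(U;T)-\delta/2]\Big\}.
\end{equation*}
By the law of large numbers, $\epsilon_k=P\{(U^k,T^k)\notin\mathcal B\}\to0$. Call a pair $(u^k,s^k)$ of positive probability \emph{good} if
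\begin{equation*}
p(s^k|u^k)\le2^{-k[H(S|U)-\delta/2]}\quad\text{and}\quad P\{(u^k,T^k)\notin\mathcal B\mid S^k=s^k\}\le\sqrt{\epsilon_k}.
\end{equation*}
By the law of large numbers and Markov's inequality, $(U^k,S^k)$ is good with probability $1-o(1)$.

Let $c=\lceil k[H(S|U)-\delta]\rceil^+$ and $k_a=k-c$. As long as some $u^k$ forms good pairs with at least $2^c$ unused strings $s^k$, make $2^c$ of these strings into a cell with center $u^k$. Let $\mathcal E$ be the set of strings left at the end. Each $u^k$ forms good pairs with at most $2^c-1$ members of $\mathcal E$, so
\begin{equation*}
P\{S^k\in\mathcal E\}\le o(1)+(2^c-1)2^{-k[H(S|U)-\delta/2]}\le o(1)+2^{1-k\delta/2}.
\end{equation*}
The size of $\mathcal E$ is a multiple of $2^c$. Divide $\mathcal E$ into cells of size $2^c$ without centers. The bijection maps $s^k$ to the $k_a$-bit index of its cell, followed by its position in the cell.

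Let $\mathcal L_0(t^k)$ be the set of cells with a center $u^k$ such that $(u^k,t^k)\in\mathcal B$. For a fixed center, the definition of $\mathcal B$ gives $P\{(u^k,T^k)\in\mathcal B\}\le2^{-k[I(U;T)-\delta/2]}$. Hence $\E|\mathcal L_0(T^k)|\le2^{k_a-k[I(U;T)-\delta/2]}$. Put $\mathcal L(t^k)=\mathcal L_0(t^k)$ if this list obeys \eqref{eq:list}, and $\mathcal L(t^k)=\emptyset$ otherwise. By Markov's inequality,
\begin{equation*}
P\{M_{2a}\notin\mathcal L(T^k)\}\le P\{S^k\in\mathcal E\}+\sqrt{\epsilon_k}+2^{-k\delta/2}\to0.
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:inner}]
\textbf{Rate splitting.} Put $\sigma=\rho+\kappa$, $\zeta_i=I(V_i;Z)$, $\Gamma_2=\Gamma$ and $\Gamma_1=\min\{I(V_1;Y_1)+\kappa,\Gamma\}$. Then
\begin{equation}\label{eq:gap}
0\le\Gamma_2-\Gamma_1\le I(V_2;Y_2|V_1).
\end{equation}
Since $\sigma\le R_2$ and $\zeta_1\le\zeta_2$, the hypotheses imply
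\begin{equation}\label{eq:budget}
\begin{aligned}
R_1+\sigma&<\Gamma_1,&\qquad\max\{R_1,\sigma\}+\zeta_1&<\Gamma_1,\\
R_1+R_2&<\Gamma_2,&\max\{R_1,R_2\}+\zeta_2&<\Gamma_2.
\end{aligned}
\end{equation}
Choose $\theta\in(0,1)$ and then $\delta>0$ so that $\theta\Gamma_1+\delta R_2<\Gamma_1$ and so that \eqref{eq:budget} still holds with $\theta\Gamma_i$ in place of $\Gamma_i$ and $\sigma+\delta R_2$ in place of $\sigma$. Let $n_1=\lfloor n\theta\Gamma_1\rfloor$ and $n_2=\lfloor n\theta(\Gamma_2-\Gamma_1)\rfloor$.

Relabel $M_2$ by Lemma~\ref{lem:relabel}. (If $R_2=0$, the list consists of the empty string.) Split the bits after $M_{2a}$ into $M_{2b}$ and $M_{2c}$, where $M_{2c}$ has $\min\{k-k_a,n_2\}$ bits. Then $(M_{2a},M_{2b})$ has $k'=\max\{k_a,k-n_2\}$ bits. By the choice of $\theta$ and $\delta$, there is a $\beta>0$ such that, for all large $n$,
\begin{align}
k_1+k'&\le n_1,\label{eq:fit}\\
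n_1-\max\{k_1,k'\}&\ge n(\zeta_1+2\beta),\label{eq:res1}\\
n_1+n_2-\max\{k_1,k\}&\ge n(\zeta_2+2\beta).\label{eq:res2}
\end{align}

\textbf{Codebook generation.} Draw $2^{n_1}$ independent sequences $v_1^n(j_1)$, each i.i.d.\ according to $p(v_1)$. For each $j_1$, draw $2^{n_2}$ conditionally independent sequences $v_2^n(j_1,j_2)$ by passing $v_1^n(j_1)$ through the memoryless channel $p(v_2|v_1)$.

\textbf{Encoding.} Let $J_1=(M_1,M_{2a},M_{2b},D_1)$ and $J_2=(M_{2c},D_2)$. Here $D_1$ and $D_2$ are fresh uniform strings that bring the lengths to $n_1$ and $n_2$, which is possible by \eqref{eq:fit}. The input $X^n$ is obtained by passing $v_2^n(J_1,J_2)$ through the memoryless channel $p(x|v_2)$.

\textbf{Decoding.} Receiver~1 looks for a unique $j_1$ whose $m_{2a}$ component lies in $\mathcal L(T^k)$ and for which $(v_1^n(j_1),Y_1^n)$ is jointly typical. Receiver~2 looks for a unique $(j_1,j_2)$ for which $(v_1^n(j_1),v_2^n(j_1,j_2),Y_2^n)$ is jointly typical, and then inverts the relabeling.

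\textbf{Analysis of the probability of error.} The correct indices pass these tests with probability tending to one. The list is independent of the codebook and leaves at most $2^{n_1-k[I(U;T)-\delta]}$ candidates for $j_1$. Their rate tends to $\theta\Gamma_1-\kappa+\delta R_2<I(V_1;Y_1)$. At receiver~2, the total rate tends to $\theta\Gamma_2<I(V_2;Y_2)=I(V_1,V_2;Y_2)$. By \eqref{eq:gap}, either $n_2=0$ or the satellite rate $\theta(\Gamma_2-\Gamma_1)$ is less than $I(V_2;Y_2|V_1)$. The packing lemma \cite[Lemma~3.1]{EGK} now shows that both error probabilities, averaged over codebooks, vanish.

\textbf{Analysis of individual secrecy.} Fix $i\in\{1,2\}$ and a value $m$ of $M_i$. Given $M_i=m$, the pair $(J_1,J_2)$ is uniform on a product of two sets, of sizes $N_1$ and $N_2$. By \eqref{eq:res1} and \eqref{eq:res2},
\begin{equation*}
N_1\ge2^{n(\zeta_1+2\beta)},\qquad N_1N_2\ge2^{n(\zeta_2+2\beta)}.
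\end{equation*}
Let $P_m$ be the law of $Z^n$ given $M_i=m$ and the codebook, and let $p_Z^n$ be the i.i.d.\ law. We use the Jensen argument of \cite{HK} with two layers. Condition on the transmitted codewords $(v_1^n,v_2^n)$ and on $Z^n=z^n$. The mean of $P_m(z^n)$ over the other codewords is
\begin{equation*}
\frac{p(z^n|v_2^n)+(N_2-1)p(z^n|v_1^n)+(N_1-1)N_2\,p_Z^n(z^n)}{N_1N_2}.
\end{equation*}
By concavity of the logarithm,
\begin{equation*}
\E\,D(P_m\|p_Z^n)\le\E\log\Big(1+\frac{p(Z^n|V_1^n)}{N_1\,p_Z^n(Z^n)}+\frac{p(Z^n|V_2^n)}{N_1N_2\,p_Z^n(Z^n)}\Big),
\end{equation*}
where $(V_1^n,V_2^n,Z^n)$ is i.i.d.\ on the right. For $l=1,2$, the variable $\log[p(Z^n|V_l^n)/p_Z^n(Z^n)]$ is a sum of $n$ bounded i.i.d.\ terms of mean $\zeta_l$. By Hoeffding's inequality, both sums are at most $n(\zeta_l+\beta)$ outside an event of exponentially small probability. Outside this event the logarithm is at most $\log(1+2^{1-n\beta})$, and on it the logarithm is $O(n)$. Thus the bound tends to zero uniformly in $m$.

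For each codebook, $L_i$ is at most the average of $D(P_m\|p_Z^n)$ over $m$. The codebook average of $P_{\mathrm e,1}+P_{\mathrm e,2}+L_1+L_2$ therefore vanishes, and so does its value for some sequence of codebooks.
\end{IEEEproof}

\section{}\label{app:outer}
This appendix proves Theorem~\ref{th:outer}. The following single-letterization is due to Witsenhausen and Wyner \cite{WW}. We include its short proof.

\begin{lemma}\label{lem:single}
If $W\to S^k\to T^k$, then there is a $p(u|s)$ with $|\mathcal U|\le3$ such that
\begin{equation*}
I(W;S^k)=kI(U;S),\qquad I(W;T^k)\le kI(U;T),\qquad I(W;S^k|T^k)\ge kI(U;S|T).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $U_j=(W,S^{j-1})$. The pairs $(S_j,T_j)$ are i.i.d., and $T^{j-1}\to U_j\to T_j$. Hence $I(W;S^k)=\sum_jI(U_j;S_j)$ and
\begin{equation*}
I(W;T^k)=\sum_jI(W,T^{j-1};T_j)\le\sum_jI(U_j;T_j).
\end{equation*}
Take $U=(J,U_J)$ with $J$ uniform on $[1:k]$. This gives the first two relations, and the third is their difference. The support lemma \cite[Appendix~C]{EGK} reduces $\mathcal U$ to three letters while preserving $P\{S=0\}$, $H(S|U)$ and $H(T|U)$.
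\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:outer}]
Take a sequence of codes achieving $(R_1,R_2)$. By Fano's inequality, $F_1=H(M_1|Y_1^n,T^k)$ and $F_2=H(M_2|Y_2^n)$ are $o(n)$. Let $p(x)$ be the average of the laws of $X_1,\dots,X_n$. For $Y=Y_1$ or $Y=(Y_1,Y_2)$, memorylessness and the concavity of entropy and conditional entropy give
\begin{equation}\label{eq:memoryless}
I(X^n;Y^n)\le nI(X;Y),\qquad I(X^n;Y^n|Z^n)\le nI(X;Y|Z).
\end{equation}

We first bound what $Y_1^n$ alone reveals about each message. Let $\Theta_j=(Y_1^{j-1},Z_{j+1},\dots,Z_n)$, where $Y_1^{j-1}$ denotes the first $j-1$ outputs of receiver~1. The Csisz\'ar sum identity \cite{CK} gives
\begin{equation}\label{eq:ck}
I(M_i;Y_1^n)-I(M_i;Z^n)=\sum_{j=1}^n[I(M_i;Y_{1j}|\Theta_j)-I(M_i;Z_j|\Theta_j)]\le n\Cs,
\end{equation}
where the inequality holds because $(M_i,\Theta_j)\to X_j\to(Y_{1j},Z_j)$. The left side is also at most $I(M_i;Y_1^n|Z^n)\le I(X^n;Y_1^n|Z^n)$. With $\Delta=\min\{\Cs,I(X;Y_1|Z)\}$, we obtain
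\begin{equation}\label{eq:advantage}
I(M_i;Y_1^n)\le n\Delta+L_i,\qquad i=1,2.
\end{equation}

Apply Lemma~\ref{lem:single} to $W=(M_1,Y_1^n)$. First,
\begin{align*}
k_1&=I(M_1;Y_1^n)+I(M_1;T^k|Y_1^n)+F_1\\
&\le I(M_1;Y_1^n)+I(W;T^k)+F_1\\
&\overset{\text{(a)}}{\le}n\Delta+kI(U;T)+L_1+F_1,
\end{align*}
where (a) uses \eqref{eq:advantage} for $i=1$. Second,
\begin{align*}
kI(U;S|T)&\le I(Y_1^n;S^k|T^k)+I(M_1;S^k|Y_1^n,T^k)\\
&\overset{\text{(b)}}{\le}I(M_2;Y_1^n)+F_1\\
&\overset{\text{(c)}}{\le}n\Delta+L_2+F_1,
\end{align*}
where (b) uses $Y_1^n\to S^k\to T^k$ and (c) uses \eqref{eq:advantage} for $i=2$. Third,
\begin{align*}
k_1+kI(U;S|T)&\overset{\text{(d)}}{\le}I(M_1;Y_1^n|T^k)+F_1+I(S^k;Y_1^n|M_1,T^k)\\
&=I(M_1,S^k;Y_1^n|T^k)+F_1\\
&\overset{\text{(e)}}{\le}nI(X;Y_1)+F_1,
\end{align*}
where (d) uses the independence of $M_1$ and $(S^k,T^k)$, and (e) uses $(M_1,S^k,T^k)\to X^n\to Y_1^n$ and \eqref{eq:memoryless}.

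Now let $Y=(Y_1,Y_2)$. Since $H(M_1|Y_1^n,S^k)=H(M_1|Y_1^n,S^k,T^k)\le F_1$, we have $H(M_1,M_2|Y^n)\le F_1+F_2$. By \eqref{eq:memoryless},
\begin{align*}
k_i&\le L_i+I(M_i;Y^n|Z^n)+F_1+F_2\le nI(X;Y|Z)+o(n),\\
k_1+k_2&\le I(M_1,M_2;Y^n)+F_1+F_2\le nI(X;Y)+o(n).
\end{align*}

Divide these bounds by $n$ and pass to a subsequence along which $p(x)$ and $p(u|s)$ converge. This proves \eqref{eq:o1}--\eqref{eq:o4} for achievable pairs. The same compactness extends them to the closure $\mathcal C$. Finally, \eqref{eq:o2} and \eqref{eq:rk} give
\begin{equation*}
R_1\le\Cs+\kappa\le\Cs+\frac{\eta\rho}{1-\eta}\le\frac{\Cs}{1-\eta}.
\end{equation*}
\end{IEEEproof}

\section{}\label{app:onebit}
This appendix proves Theorem~\ref{th:onebit}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:onebit}]
Since $\Cs=0$, \eqref{eq:ck} gives $I(M_i;Y_1^n)\le L_i$. The side information can be generated from $S^k$, so Fano's inequality gives $H(M_1|Y_1^n,S^k)\le1+\epsilon k_1$. Hence
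\begin{equation}\label{eq:c1}
(1-\epsilon)k_1\le1+L_1+I(M_1,Y_1^n;S^k).
\end{equation}
Let $S_{\sim j}$ be $S^k$ with bit $j$ removed. The bits of $S^k$ are independent, so
\begin{align}
I(M_1,Y_1^n;S^k)&=\sum_jI(M_1,Y_1^n,S^{j-1};S_j)\le\sum_jI(M_1,Y_1^n;S_j|S_{\sim j})\nonumber\\
&=\sum_j\big[I(Y_1^n;S_j|S_{\sim j})+I(M_1;S_j|Y_1^n,S_{\sim j})\big].\label{eq:c2}
\end{align}
The first term in each bracket is at most $I(M_2;Y_1^n)\le L_2$.

For the second term, let $E_j$ indicate that the decoder errs when it is given $(Y_1^n,j,S_{\sim j})$, and let $\epsilon_j=P\{E_j=1\}$. If $E_j=0$, then $M_1$ is a function of $(Y_1^n,S_{\sim j})$. Since $S_j$ is a single bit,
\begin{equation*}
I(M_1;S_j|Y_1^n,S_{\sim j})\le H(E_j)+I(M_1;S_j|Y_1^n,S_{\sim j},E_j)\le h(\epsilon_j)+\epsilon_j.
\end{equation*}
The missing position is independent of $(M_1,S^k,Y_1^n)$, so the average of the $\epsilon_j$ is $\epsilon$. By concavity of $h$, the sum in \eqref{eq:c2} is at most $k[L_2+\epsilon+h(\epsilon)]$. Substituting in \eqref{eq:c1} gives \eqref{eq:onebit}. If $\epsilon$, $L_1$ and $L_2$ vanish, dividing by $n$ gives $R_1=0$.
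\end{IEEEproof}

\section{}\label{app:conv}
This appendix deduces the converses of Theorems~\ref{th:det} and~\ref{th:deg}. Let $(R_1,R_2)\in\mathcal C$, and take $p(x)$ and $p(u|s)$ from Theorem~\ref{th:outer}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:det}] \textit{(Converse)}
As $Y_1$ is a function of $X$, we have $I(X;Y_1)=H(Y_1)$ and $I(X;Y_1|Z)=H(Y_1|Z)$. As $Y_1$ is a function of $Y_2$, it can be dropped from \eqref{eq:o3} and \eqref{eq:o4}. The bounds \eqref{eq:o1}--\eqref{eq:o4} then give the five inequalities of $\mathcal R_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:deg}] \textit{(Converse)}
Put $R_2'=R_2I(U;S)\le R_2$. Then $\rho=eR_2'$ and $\kappa=(1-e)R_2'$, so \eqref{eq:o1} and \eqref{eq:o2} give the first two inequalities of $\mathcal R_2$ for $(R_1,R_2')$. Since $X\to Y_2\to(Y_1,Z)$, the output $Y_1$ can be dropped from \eqref{eq:o3} and \eqref{eq:o4}. These two bounds remain true when $R_2$ is lowered to $R_2'$.
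\end{IEEEproof}

\section{}\label{app:many}
This appendix proves the converse of Theorem~\ref{th:many}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:many}] \textit{(Converse)}
Let $\mathbf T_i$ be the erased copy of $M_i$. Write $\mathbf T=(\mathbf T_2,\dots,\mathbf T_K)$, $\mathbf Y=(Y_1^n,Q)$, $W=(M_1,\mathbf Y)$ and $L=\max_iL_i$. Applying \eqref{eq:ck} conditionally on each value of $Q$ gives $I(M_i;\mathbf Y)\le n\Cs+L$ for all $i\in[1:K]$. Define
\begin{equation*}
r=H(M_1|\mathbf Y)+n\Cs+L.
\end{equation*}
Then
\begin{equation}\label{eq:e1}
k_1\le r,\qquad I(W;M_i)\le I(M_i;\mathbf Y)+H(M_1|\mathbf Y)\le r\quad\text{for }i\ge2.
\end{equation}
By Fano's inequality, $H(M_1|\mathbf Y)\le I(M_1;\mathbf T|\mathbf Y)+o(n)$, so
\begin{equation}\label{eq:e2}
r\le n\Cs+I(W;\mathbf T)+o(n).
\end{equation}

We next compare erasures of bits with erasures of whole messages. A related inequality underlies the converse in \cite{KMA}. Take $\mathcal A$ independent of everything else. Let $\tilde{\mathbf T}_i$ equal $M_i$ if $i\in\mathcal A$, and an erasure symbol otherwise. The tuple
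\begin{equation*}
\Omega_i=(\tilde{\mathbf T}_2,\dots,\tilde{\mathbf T}_{i-1},\mathbf T_{i+1},\dots,\mathbf T_K)
\end{equation*}
is independent of $(M_i,\mathbf T_i)$, and $(W,\Omega_i)\to M_i\to\mathbf T_i$. Lemma~\ref{lem:single}, applied to the erasure channel, gives
\begin{equation*}
I(W;\mathbf T_i|\Omega_i)=I(W,\Omega_i;\mathbf T_i)\le(1-e_i)I(W,\Omega_i;M_i)=I(W;\tilde{\mathbf T}_i|\Omega_i).
\end{equation*}
Replacing $\mathbf T_i$ by $\tilde{\mathbf T}_i$ for $i=2,\dots,K$ in turn, we obtain
\begin{equation*}
I(W;\mathbf T)\le\sum_{\alpha\subseteq[2:K]}P\{\mathcal A=\alpha\}\,I\big(W;(M_i)_{i\in\alpha}\big).
\end{equation*}

For a nonempty $\alpha$, let $j\in\alpha$ index a longest message. By the chain rule and \eqref{eq:e1},
\begin{equation*}
I\big(W;(M_i)_{i\in\alpha}\big)\le\min\{k_j,r\}+\sum_{i\in\alpha\setminus\{j\}}k_i=\sum_{i\in\alpha}k_i-(k_j-r)^+.
\end{equation*}
Averaging over $\alpha$ and substituting in \eqref{eq:e2} gives
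\begin{equation*}
\E\Big[\max\big\{r,\max_{i\in\mathcal A}k_i\big\}\Big]\le n\Cs+\sum_{i=2}^K(1-e_i)k_i+o(n).
\end{equation*}
Since $k_1\le r$, we may replace $r$ by $k_1$ on the left. Dividing by $n$ and letting $n\to\infty$ proves \eqref{eq:many}, which is a closed condition on the rates.
\end{IEEEproof}

\end{document}
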